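# The Limits of Non-Interference in Structured Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Interference says that premises sharing no atom with the other premises and the query do not affect the answer. Borg and Straßer proved it for Pre-Relevant argumentation settings. We ask whether an approximate version survives when $k$ atoms are shared: do finite premise sets then fall into finitely many classes of interchangeable sets? We show that it fails at $k=1$ in a Pre-Relevant setting, the logic RM3 with Defeat attacks, under grounded, complete and preferred semantics. With the same attacks it first fails at $k=2$ for RM, and also for weakly skeptical preferred entailment in classical logic. It does hold when attacks target single premises, contraries introduce no new atoms, and the core logic has the same finiteness property. Finally, classical weakly skeptical preferred entailment with Defeat is coNEXP-complete, even on chains of constant-size premise sets in which only neighbours share atoms.

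## 1 Introduction

This paper is about how much one part of a knowledge base can influence another through a small common vocabulary. When that vocabulary is empty, the postulate of Non-Interference [9] allows no influence. Borg and Straßer [7, Theorem 1] showed that a structured argumentation system inherits this postulate from a condition on its deducibility relation and attacks, called Pre-Relevance.

Parts of a knowledge base are rarely entirely disjoint, so one would like a version of this theorem for a few shared atoms. Classical deduction has one. All that matters about a part is which valuations of the shared atoms it permits, which is the basis of partition-based reasoning [1]. The minimal analogue for argumentation is that a part can behave in only finitely many ways towards the rest.

We show that Pre-Relevance does not secure this even for one shared atom. In our example the core logic distinguishes at most four behaviours, while argumentation recovers $n$ arbitrary bits from $n+1$ short premises. We determine the exact number of shared atoms at which finiteness fails for three core logics, and we prove a positive result for attacks on single premises. We also show that small overlaps make classical argumentation coNEXP-hard.

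Other work on Non-Interference [3, 11, 18] concerns disjoint vocabularies. Interacting parts have been studied through the input/output behaviour of abstract frameworks [5] and the splitting of assumption-based frameworks [8], where attacks target single arguments or assumptions. Closest to our classical results is the description of extensions by pairwise consistent families, due to Arieli, Borg and Straßer [2, 3]. As for complexity, the existence of a classical argument is $\Sigma_2^p$-complete (see [12]), warrant in argument trees is PSPACE-complete [16], and acceptance in abstract frameworks of bounded treewidth takes linear time [14]. We know of no earlier exponential-time lower bound for the entailment studied here.

Section 2 fixes the setting and Section 3 states the results. Section 4 applies them to familiar attack rules. Section 5 contains the proofs, and Section 6 concludes.

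## 2 General Setting

We use the non-prioritized framework of [7], over a propositional language with countably infinitely many atoms. All premise sets are finite, and all settings are assumed invariant under permutations of the atoms.

**Definition 1 (Settings).** A *setting* is a triple $(\vdash,\overline{\cdot},\widehat{\cdot})$. Here $\vdash$ relates finite sets of formulas to formulas, $\overline\chi$ is the set of contraries of $\chi$, and $\widehat\Gamma$ is the set of formulas in which $\Gamma$ can be attacked, with $\widehat\emptyset=\emptyset$.

The *arguments* over $S$ are the pairs $(\Gamma,\gamma)$ with $\Gamma\subseteq S$ and $\Gamma\vdash\gamma$. An argument $(\Delta,\delta)$ *attacks* $(\Gamma,\gamma)$ iff $\delta\in\overline\chi$ for some $\chi\in\widehat\Gamma$. We write $\Delta\leadsto\Gamma$ iff $\Delta$ derives some such $\delta$.

As in [13], a set *defends* an argument if it attacks all its attackers. It is *admissible* if it is conflict-free and defends its members, and *complete* if it also contains everything it defends. The *grounded* extension is the least complete set, and the *preferred* extensions are the maximal ones. A conflict-free set is *stable* if it attacks everything outside it.

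**Definition 2 (Consequence Relations).** Let $\mathsf{sem}\in\{\mathsf{grd},\mathsf{cmp},\mathsf{prf}\}$.

- $S\mathrel{|\!\sim}_{\cap\mathsf{sem}}\phi$ iff one argument for $\phi$ belongs to all $\mathsf{sem}$-extensions (skeptical).
- $S\mathrel{|\!\sim}_{\Cap\mathsf{sem}}\phi$ iff each $\mathsf{sem}$-extension contains an argument for $\phi$ (weakly skeptical).
- $S\mathrel{|\!\sim}_{\cup\mathsf{sem}}\phi$ iff some $\mathsf{sem}$-extension contains an argument for $\phi$ (credulous).

We call these *the nine relations* of the setting, although some of them coincide.

**Example 1 (Core Logics).** Interpret the connectives in $\mathbb Z$ by $\neg a=-a$, $\wedge=\min$, $\vee=\max$, and
$$a\to b=\begin{cases}\max(-a,b)&\text{if }a\le b,\\ \min(-a,b)&\text{otherwise.}\end{cases}$$
Write $\Gamma\ge0$ (or $\Gamma>0$) if all members of $\Gamma$ have nonnegative (or positive) values. Let $\Gamma\vdash\phi$ iff every valuation with $\Gamma\ge0$ has $\phi\ge0$. On finite premise sets this is the semi-relevance logic RM [4]. Restricting the values to $\{-1,0,1\}$ gives RM3, and restricting them to $\{-1,1\}$ gives classical logic CL.

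**Example 2 (Defeat).** For each of these logics $\mathsf L$, the setting $\mathcal{AF}^{\mathsf{def}}_{\mathsf L}$ has $\overline\chi=\{\neg\chi\}$ and $\widehat\Gamma=\{\bigwedge\Gamma'\mid\emptyset\ne\Gamma'\subseteq\Gamma\}$. Thus
$$\Delta\leadsto\Gamma\quad\text{iff}\quad\Gamma\ne\emptyset\text{ and no valuation has }\Delta\ge0\text{ and }\Gamma>0.\tag{1}$$

## 3 The Interference Properties

### 3.1 Disjoint Vocabularies

**Definition 3 (Non-Interference, [9]).** A relation $|\!\sim$ satisfies *Non-Interference* iff, whenever $S$ shares no atom with $T\cup\{\phi\}$, we have $S\cup T\mathrel{|\!\sim}\phi$ iff $T\mathrel{|\!\sim}\phi$.

**Definition 4 (Pre-Relevance, [7]).** A setting is *Pre-Relevant* iff:

1. if $S\cup T\vdash\phi$ and $S$ shares no atom with $T\cup\{\phi\}$, then a subset of $T$ derives $\phi$;
2. if $\Delta_1\cup\Delta_2\leadsto\Gamma_1\cup\Gamma_2$ and $\Delta_1\cup\Gamma_1$ shares no atom with $\Delta_2\cup\Gamma_2$, then $\Delta'\leadsto\Gamma_i$ for some $i$ and some $\Delta'\subseteq\Delta_i$;
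3. $\widehat{\cdot}$ is $\subseteq$-monotonic.

By [7, Theorem 1], the nine relations of a Pre-Relevant setting satisfy Non-Interference. So do those of $\mathcal{AF}^{\mathsf{def}}_{\mathsf{CL}}$ [7, Section 3.1].

**Fact 1.** *The settings $\mathcal{AF}^{\mathsf{def}}_{\mathsf{RM3}}$ and $\mathcal{AF}^{\mathsf{def}}_{\mathsf{RM}}$ are Pre-Relevant.*

*Proof.* A formula whose atoms all have value $0$ has value $0$. So a countermodel to $T\vdash\phi$ extends to one to $S\cup T\vdash\phi$, which gives item 1. For item 2, suppose that $\Delta_i\not\leadsto\Gamma_i$ for both $i$. Choose valuations with $\Delta_i\ge0$ and $\Gamma_i>0$, using the zero valuation if $\Gamma_i=\emptyset$. Combine them and apply (1). Item 3 is immediate. ∎

### 3.2 Shared Atoms

Partition the atoms into a set $X$ of $k$ shared atoms and two infinite sets $Y$ and $Z$. The next definition follows the pattern of the Myhill–Nerode equivalence.

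**Definition 5 (Interference Index).** A *module* is a finite set $S$ of formulas over $X\cup Y$. A *context* $(T,\phi)$ consists of a finite set of formulas and a query, both over $X\cup Z$. Modules $S$ and $S'$ are *equivalent* for $|\!\sim$ iff, in every context,
$$S\cup T\mathrel{|\!\sim}\phi\quad\text{iff}\quad S'\cup T\mathrel{|\!\sim}\phi.$$
The number of equivalence classes is denoted by $\mathrm{ind}_k(|\!\sim)$.

The index is nondecreasing in $k$, and Non-Interference says exactly that $\mathrm{ind}_0=1$. For the three core logics, $\mathrm{ind}_k(\vdash)$ is finite for every $k$, and $\mathrm{ind}_1(\vdash_{\mathsf{RM3}})\le4$ (see Section 5.3).

**Theorem 1.** *Let $|\!\sim$ be any of the nine relations of $\mathcal{AF}^{\mathsf{def}}_{\mathsf L}$.*

1. *For $\mathsf L=\mathsf{RM3}$, $\mathrm{ind}_k(|\!\sim)$ is finite iff $k=0$.*
2. *For $\mathsf L=\mathsf{RM}$, $\mathrm{ind}_k(|\!\sim)$ is finite iff $k\le1$.*
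3. *For $\mathsf L=\mathsf{CL}$, $\mathrm{ind}_k(|\!\sim_{\Cap\mathsf{prf}})$ is finite iff $k\le1$. The other eight relations have finite index for every $k$.*

*In the infinite cases of items 1 and 2 there are, for each $n$, $2^n$ pairwise inequivalent modules, each consisting of $n+1$ premises of bounded length.*

An infinite index rules out every summary of bounded size that preserves the answers in all contexts, whatever form the summary takes.

For the positive result, call $\widehat{\cdot}$ *pointed* if $\widehat{\Gamma\cup\Delta}=\widehat\Gamma\cup\widehat\Delta$ for all $\Gamma,\Delta$. This condition was introduced in [7] to obtain Cumulativity. Call a setting *local* if the contraries of members of $\widehat\Gamma$ use only atoms of $\Gamma$.

**Theorem 2.** *In a local setting with pointed $\widehat{\cdot}$, if $\mathrm{ind}_k(\vdash)$ is finite, then so is $\mathrm{ind}_k(|\!\sim)$ for each of the nine relations.*

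### 3.3 Chains

A *$\kappa$-chain* is a premise set $M_0\cup\dots\cup M_m$ in which each $M_i$ has at most $\kappa$ symbols, and $M_i$ and $M_j$ share no atom when $|i-j|>1$. An atom counts as one symbol. If neighbours shared no atoms either, Non-Interference would reduce an atomic query to a single $M_i$.

**Theorem 3.** *In $\mathcal{AF}^{\mathsf{def}}_{\mathsf{CL}}$, deciding $S\mathrel{|\!\sim}_{\Cap\mathsf{prf}}\phi$ is coNEXP-complete. For some constant $\kappa$, it remains so when $S$ is a $\kappa$-chain, each premise is a conjunction of Horn clauses, and $\phi$ is an atom.*

By the time hierarchy theorem, this problem has no polynomial-time algorithm. This holds although the graph joining atoms that occur in a common premise has bounded pathwidth.

## 4 Systems of Structured Argumentation

Lemma 1 below shows that the nine relations depend only on $\vdash$ and $\leadsto$. This lets us transfer the results to the other attack rules represented in [7, Section 4].

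**Example 3 (Undercut).** Undercut uses the function $\widehat{\cdot}$ of Example 2, and the contraries of $\chi$ are the formulas interderivable with $\neg\chi$. In our three logics this leaves $\leadsto$ unchanged. So Theorems 1 and 3 also hold for Undercut.

**Example 4 (Direct Attacks).** In these logics, Direct Defeat and Direct Undercut give the same relation $\leadsto$ as the local setting with $\overline\chi=\{\neg\chi\}$ and $\widehat\Gamma=\Gamma$. By Theorem 2 their indices are finite for every $k$.

With classical direct attacks and consistent supports, $|\!\sim_{\Cap\mathsf{prf}}$ is inference from all maximal consistent subsets [7, 10], which lies in $\Pi_2^p$. Theorem 3 shows what it costs to allow attacks on conjunctions.

**Remark 1.** Stable and preferred extensions coincide in $\mathcal{AF}^{\mathsf{def}}_{\mathsf{CL}}$ (see the proof of Lemma 2). Our results on classical preferred semantics with Defeat therefore hold for stable semantics too.

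## 5 Meta-Theory

We first replace arguments by their supports. We then prove the infinite cases of Theorem 1, the finiteness results, and Theorem 3, in that order.

### 5.1 Support Graphs

The *support graph* of $S$ has the subsets of $S$ as nodes and $\leadsto$ as attack relation. We also allow a subset to be represented by several nodes. For a set $K$ of nodes, let $\mathit{Arg}(K)$ be the set of arguments whose support is represented in $K$.

**Lemma 1.** *The map $\mathit{Arg}$ is an order isomorphism from the complete extensions of the support graph to the complete extensions of the setting over $S$.*

*Proof.* Say that a set $\mathcal E$ of arguments *hits* $\Delta$ if one of its conclusions is a contrary of a member of $\widehat\Delta$. Let $D(\mathcal E)$ be the set of nodes $\Gamma$ such that $\mathcal E$ hits every $\Delta$ with $\Delta\leadsto\Gamma$.

The arguments defended by $\mathcal E$ are those in $\mathit{Arg}(D(\mathcal E))$. The nodes defended by $K$ are those in $D(\mathit{Arg}(K))$. So the monotone maps $\mathit{Arg}$ and $D$ are mutually inverse between the fixed points of the two defence operators.

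Let $K$ and $\mathcal E$ be corresponding fixed points. A conflict in $\mathcal E$ gives one in $K$. Conversely, suppose $\Delta\leadsto\Gamma$ with both nodes in $K$. Then $\Delta$ supports an argument of $\mathcal E$, and $\mathcal E$ hits $\Delta$ because $\Gamma\in D(\mathcal E)$. So $\mathcal E$ has a conflict. ∎

From now on we evaluate the nine relations in the support graph, reading "argument for $\phi$" as "node deriving $\phi$".

In classical logic, call a family $K\subseteq\wp(S)$ *pairwise consistent* if $\Gamma\cup\Delta$ is consistent for all $\Gamma,\Delta\in K$, including $\Gamma=\Delta$. Such a family *blocks* $\phi$ if each consistent subset of $S$ deriving $\phi$ is inconsistent with some member of $K$. In that case no member of $K$ derives $\phi$. The next lemma is a form of the characterization in [2, 3].

**Lemma 2.** *In $\mathcal{AF}^{\mathsf{def}}_{\mathsf{CL}}$, the preferred extensions of the support graph are the maximal pairwise consistent families. Moreover, $S\mathrel{|\!\sim}_{\Cap\mathsf{prf}}\phi$ fails iff some family blocks $\phi$.*

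*Proof.* By (1), conflict-free means pairwise consistent. A maximal such family contains $\emptyset$, and every node outside it is inconsistent with a member. So every maximal conflict-free family is stable, which gives the first claim.

A maximal family with no member deriving $\phi$ therefore blocks $\phi$. Conversely, a maximal extension of a blocking family has no member deriving $\phi$. ∎

### 5.2 Infinite Index

**Lemma 3.** *For each $n$ there are $2^n$ modules, each with $n+1$ premises of bounded length, that are pairwise inequivalent for all nine relations of $\mathcal{AF}^{\mathsf{def}}_{\mathsf{RM3}}$ with $k=1$. The same holds for $\mathcal{AF}^{\mathsf{def}}_{\mathsf{RM}}$ with $k=2$.*

*Proof.* The two cases differ only in the following choices.

- For RM3, let $X=\{p\}$, $\rho=\neg(c\to\neg p)$ and $\phi=r\wedge p$.
- For RM, let $X=\{p,q\}$, $\rho=q$ and $\phi=r\wedge q$.

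The atoms $c,y,b_i$ lie in $Y$, and the atoms $r,x,a_i$ lie in $Z$. Put
$$\sigma_0(\xi)=\neg\xi\vee\neg p,\qquad\sigma_1(\xi)=\xi\to p.$$
For binary words $w$ and $u$, define $S_w=\{\beta_0,\dots,\beta_{|w|}\}$ and $T_u=\{\alpha_0,\dots,\alpha_{|u|}\}$ by
$$\begin{aligned}
\beta_0&=(b_0\vee(y\wedge\neg y))\wedge\rho,&\beta_i&=(b_i\vee(y\wedge\neg y))\wedge\sigma_{w_i}(b_{i-1}),\\
\alpha_0&=(a_0\vee(x\wedge\neg x))\wedge r,&\alpha_i&=(a_i\vee(x\wedge\neg x))\wedge\sigma_{1-u_i}(a_{i-1}).
\end{aligned}$$
Let $\ell$ be the length of the longest common prefix of $u$ and $w$, and let $\Gamma_i=\{\alpha_i,\beta_i\}$ for $i\le\ell$. We show that, for all nine relations,
$$S_w\cup T_u\mathrel{|\!\sim}\phi\quad\text{iff}\quad\ell\text{ is even}.\tag{2}$$

*Step 1: the nodes deriving $\phi$ are the supersets of $\Gamma_0$.* In RM3, $p=-1$ gives $\rho=-1$, so $\rho\vdash p$. Hence $\Gamma_0\vdash\phi$ in both cases.

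Setting $r=-1$ and all other atoms to $0$ refutes $\phi$ and makes every premise except $\alpha_0$ nonnegative. Setting $x=y=r=0$ and all other atoms to $-1$ refutes $\phi$ and makes every premise except $\beta_0$ nonnegative.

*Step 2: $\Gamma_\ell$ is unattacked, and for $i<\ell$ the attackers of $\Gamma_i$ are the supersets of $\Gamma_{i+1}$.* For $i\le\ell$ and $e\in\{0,1\}$, take the valuation with
$$p=e,\qquad x=y=0,\qquad a_i=b_i=c=q=r=1,\qquad a_j=b_j=-1\ \ (j\ne i).$$
All first conjuncts of premises are nonnegative, and those of $\alpha_i$ and $\beta_i$ equal $1$. All second conjuncts equal $1$, except possibly those of $\alpha_{i+1}$ and $\beta_{i+1}$. In particular, $\Gamma_i>0$.

When these two premises exist, $\alpha_{i+1}\ge0$ iff $e=1-u_{i+1}$, and $\beta_{i+1}\ge0$ iff $e=w_{i+1}$. For $i=\ell$, some $e$ meets all the applicable conditions. For $i<\ell$, either condition can be met alone. By (1), $\Gamma_\ell$ is unattacked, and for $i<\ell$ every attacker of $\Gamma_i$ contains $\Gamma_{i+1}$.

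Conversely, let $i<\ell$ and suppose that a valuation has $\Gamma_i>0$ and $\Gamma_{i+1}\ge0$. Since $x\wedge\neg x$ and $y\wedge\neg y$ are never positive, $a_i,b_i>0$. Since $u_{i+1}=w_{i+1}$, we have $\sigma_0(\xi)\ge0$ and $\sigma_1(\xi')\ge0$, where $\{\xi,\xi'\}=\{a_i,b_i\}$. The first gives $p\le0$, and the second gives $p\ge\xi'>0$. So there is no such valuation, and every superset of $\Gamma_{i+1}$ attacks $\Gamma_i$.

*Step 3: evaluation.* An attack on a node is an attack on all its supersets. By Step 2 and downward induction, the grounded extension contains $\Gamma_i$ when $\ell-i$ is even, and attacks $\Gamma_i$ when $\ell-i$ is odd.

If $\ell$ is even, $\Gamma_0$ is thus in every complete extension. If $\ell$ is odd, no superset of $\Gamma_0$ is in any complete extension. With Step 1 this proves (2).

Finally, let $w\ne w'$ have length $n$ and first differ at position $j$. By (2), the context $(T_{w_1\dots w_j},\phi)$ separates $S_w$ from $S_{w'}$. ∎

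**Lemma 4.** *In $\mathcal{AF}^{\mathsf{def}}_{\mathsf{CL}}$, $\mathrm{ind}_2(|\!\sim_{\Cap\mathsf{prf}})$ is infinite.*

*Proof.* Let $X=\{p,q\}$, and write $q^1=q$ and $q^0=\neg q$. For a binary matrix $B$, the module $S_B$ has the following premises, one for each row $j$ and one for each column $l$:
$$\beta_j=b_j\wedge(p\vee q),\qquad\beta'_l=(p\vee\neg q)\wedge\bigwedge_j(b_j\to q^{B_{jl}}).$$
For a binary matrix $A$, the set $T_A$ has two premises for each row $i$ and two for each column $h$:
$$\begin{aligned}
\alpha_i&=a_i,&\gamma_i&=r\wedge\neg(a_i\wedge(p\vee q)),\\
\alpha'_h&=a'_h\wedge\bigwedge_i((a_i\wedge p)\to q^{A_{ih}}),&\gamma'_h&=r\wedge\neg(a'_h\wedge(p\vee\neg q)).
\end{aligned}$$
We claim that some family over $S_B\cup T_A$ blocks $r$ iff there are maps $f,g$ with $A_{ih}=B_{f(i)g(h)}$ for all $i,h$.

($\Leftarrow$) Take the row sets $\{\alpha_i,\beta_{f(i)}\}$ and the column sets $\{\alpha'_h,\beta'_{g(h)}\}$. To check pairwise consistency, make $p$ and all $a'_h$ true.

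- Two row sets are satisfied by making all $a_i,b_j$ true.
- Two column sets are satisfied by making all $a_i,b_j$ false.
- For row $i$ and column $h$, make just $a_i$ and $b_{f(i)}$ true among these atoms, and make $q^{A_{ih}}$ true.

A consistent set deriving $r$ contains some $\gamma_i$ or $\gamma'_h$, so it is inconsistent with the corresponding row or column set.

($\Rightarrow$) Let $K$ block $r$. No member of $K$ contains any $\gamma_i$ or $\gamma'_h$, so $r$ does not occur in $K$. The consistent set $\{\gamma_i\}$ is inconsistent with some $\Delta_i\in K$, whence $\Delta_i\vdash a_i\wedge(p\vee q)$.

Outside $\alpha_i$, the atom $a_i$ occurs only negatively, so $\alpha_i\in\Delta_i$. Moreover, $\Delta_i$ contains some $\beta_{f(i)}$. Otherwise it would be satisfied by making $p$, $q$ and all $b_j$ false, and all other atoms true.

Similarly, some $\Delta'_h\in K$ derives $a'_h\wedge(p\vee\neg q)$, and hence contains $\alpha'_h$. It also contains some $\beta'_{g(h)}$, since otherwise it would be satisfied by making only $p$ false.

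The consistent set $\Delta_i\cup\Delta'_h$ now derives $p$, $q^{A_{ih}}$ and $q^{B_{f(i)g(h)}}$. This proves the claim.

Let $I_n$ be the $n\times n$ identity matrix. Its rows are distinct, so for $A=I_n$ the map $f$ must be injective. By Lemma 2, the context $(T_{I_n},r)$ separates $S_{I_n}$ from every $S_{I_m}$ with $m<n$. ∎

### 5.3 Finite Index

For a module $S$ and a context $(T,\phi)$, let $G$ be the support graph of $S\cup T$ with node set $\wp(S)\times\wp(T)$. The node $\Gamma=(\Gamma_1,\Gamma_2)$ represents $\Gamma_1\cup\Gamma_2$. A *rectangle* is a set of nodes of the form $K_1\times K_2$.

A *coding* assigns to each module a structure $\mathfrak A_S$ on $\wp(S)$, and to each context a structure $\mathfrak B_{T,\phi}$ on $\wp(T)$. It uses one finite relational signature, including a predicate that tells the two sides apart. A relation on nodes is *definable* if a single first-order formula defines it in all the disjoint unions $\mathfrak A_S\sqcup\mathfrak B_{T,\phi}$, a node being a pair of elements.

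We use the composition theorem for monadic second-order logic (MSO); see [17]. For a fixed finite relational signature and quantifier rank, there are finitely many MSO theories, and the theory of a disjoint union is determined by the theories of its parts.

**Lemma 5.** *Given a coding, one of the nine relations $|\!\sim$ has finite index in either of these cases:*

1. *A fixed MSO sentence expresses $S\cup T\mathrel{|\!\sim}\phi$ in $\mathfrak A_S\sqcup\mathfrak B_{T,\phi}$.*
2. *Attack, deriving $\phi$, and a set $V$ of nodes are definable; $|\!\sim$ gives the same answer in the induced subgraph $G|V$ as in $G$; and every complete extension of $G|V$ is a union of at most $N$ rectangles, for a constant $N$.*

*Proof.* In case 1, two modules are equivalent if their structures have the same theory at the rank of the sentence.

In case 2, a union of $N$ rectangles is specified by $2N$ set variables. Membership, inclusion and completeness are first-order in these variables. The remaining quantifiers in the definition of $|\!\sim$, including those for minimality and maximality, range over nodes or complete extensions. So case 1 applies. ∎

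**Proof of Theorem 2.** Modules fall into finitely many equivalence classes for $\vdash$. Exchanging $Y$ and $Z$, so do the finite sets over $X\cup Z$.

In $\mathfrak A_S$, record the class of each subset by a unary predicate. For each class $C$ of the other side, include the binary relation "$\Delta_1\cup\Theta\leadsto\Gamma_1$", where $\Theta\in C$. By locality this does not depend on the choice of $\Theta$. Define $\mathfrak B_{T,\phi}$ symmetrically. Add to it, for each class of modules, the predicate "$\Theta\cup\Delta_2\vdash\phi$", where $\Theta$ is in that class.

By pointedness, a node attacks $(\Gamma_1,\Gamma_2)$ iff it attacks $(\Gamma_1,\emptyset)$ or $(\emptyset,\Gamma_2)$. So attack is definable, as is deriving $\phi$. It also follows that a set defends $(\Gamma_1,\Gamma_2)$ iff it defends both of these nodes. Every complete extension is therefore a rectangle. Apply Lemma 5 with $V$ the set of all nodes. ∎

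For the rest of this subsection we work in $\mathcal{AF}^{\mathsf{def}}_{\mathsf L}$. The *type* of a valuation records the signs ($-$, $0$ or $+$) of the atoms in $X$ and the weak order of their absolute values. There are finitely many types. For sets on one side, let

- $\pi(\Delta;\Gamma)$ be the set of types of valuations with $\Delta\ge0$ and $\Gamma>0$;
- $\nu(\Delta)$, on the context side, be the set of types of valuations with $\Delta\ge0$ and $\phi<0$.

The next lemma is an elementary instance of amalgamation for Sugihara algebras (see [15]).

**Lemma 6.** *A node $\Delta$ attacks $\Gamma$ iff $\Gamma\ne(\emptyset,\emptyset)$ and $\pi(\Delta_1;\Gamma_1)\cap\pi(\Delta_2;\Gamma_2)=\emptyset$. It derives $\phi$ iff $\pi(\Delta_1;\emptyset)\cap\nu(\Delta_2)=\emptyset$.*

*Proof.* It suffices to combine two valuations of the same type, one for each side, while preserving the signs of the formulas involved. In CL and RM3 they already agree on $X$.

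In RM, restrict them to $X$ and the finitely many other atoms involved, and let $N$ exceed all their absolute values. For either valuation, let $0=m_0<m_1<\dots<m_j$ list zero and its absolute values on $X$. Send a value $t$ to $\mathrm{sgn}(t)\,(iN+|t|-m_i)$, where $i$ is largest with $m_i\le|t|$. This map is odd and strictly increasing, so it preserves signs and commutes with the connectives. The two transformed valuations agree on $X$. ∎

In particular, the class of a module $S$ for $\vdash$ is determined by $\pi(S;\emptyset)$, so $\mathrm{ind}_k(\vdash)$ is finite. For RM3 and $k=1$ this set contains the sign $0$, which leaves at most four possibilities.

We use the coding with predicates for being empty and, for each type $\tau$, for $\tau\in\pi(\cdot\,;\cdot)$ and $\tau\in\nu(\cdot)$. By Lemma 6, attack and deriving $\phi$ are definable. We order nodes by componentwise inclusion.

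**Lemma 7.** *Let $V$ be a set of nodes such that:*

- *every attacker of a node in $V$ has a subnode in $V$ attacking that node;*
- *every node deriving $\phi$ has a subnode in $V$ deriving $\phi$.*

*Then each of the nine relations gives the same answer in $G|V$ as in $G$.*

*Proof.* Let $F$ and $F_V$ be the defence operators of the two graphs. Attacks extend to larger targets, so the values of these operators are downward closed in $G$ and in $V$, respectively.

If $J$ is downward closed, it attacks a node of $V$ iff $J\cap V$ does. To defend a node of $V$, it suffices to attack its attackers in $V$. Hence
$$F(J)\cap V=F_V(J\cap V).\tag{3}$$
So complete extensions of $G$ restrict to complete extensions of $G|V$.

Now let $L$ be complete in $G|V$, and let $K$ be empty or complete in $G$, with $K\cap V\subseteq L$. Put $J=K\cup{\downarrow}L$, where ${\downarrow}L$ is the downward closure of $L$. Then $J\cap V=L$, and $J\subseteq F(J)$ by (3).

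The set $J$ does not attack $L$, since otherwise $L$ would attack itself. Hence it does not attack ${\downarrow}L$. Any attacker of $K$ is attacked by $K$, so it lies neither in $K$ nor in ${\downarrow}L$. Thus $J$ is admissible. Iterating $F$ from $J$ yields a complete extension $K'\supseteq K$, and $K'\cap V=L$ by (3).

Taking $K=\emptyset$ shows that restriction maps the complete extensions of $G$ onto those of $G|V$. It therefore maps the least one to the least one, and every maximal one of $G|V$ is the restriction of a maximal one of $G$. Taking $K$ preferred shows that $K\cap V$ is preferred.

So, for each semantics, the extensions of $G|V$ are exactly the restrictions of those of $G$. Since extensions are downward closed, the second hypothesis gives the claim. ∎

**Lemma 8.** *For $\mathsf L\in\{\mathsf{RM},\mathsf{CL}\}$ and $k=1$, all nine relations have finite index.*

*Proof.* Let $X=\{p\}$, so that types are the possible signs of $p$. Call a set $\Theta$ on either side *decided* if $|\pi(\emptyset;\Theta)|\le1$. A decided set is nonempty. We first show:
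$$\text{if }\Theta\text{ is not decided, then }\pi(\Theta;\emptyset)\text{ contains every type}.\tag{4}$$
This is clear in CL.

In RM the zero valuation supplies the sign $0$. Since $\pi(\emptyset;\Theta)\subseteq\pi(\Theta;\emptyset)$, we are done unless some valuation $v$ has $\Theta>0$ and $v(p)=0$. In that case, move each nonzero value of $v$ one step away from $0$, and give $p$ either of the values $\pm1$. Call the result $v'$.

The map $\eta$ that moves each nonzero integer one step towards $0$ commutes with the connectives: it is odd and monotone, and identifies only the elements of the subalgebra $\{-1,0,1\}$. As $\eta\circ v'=v$, we have $\Theta>0$ under $v'$. This proves (4).

Let $V$ be the set of nodes with a component that is empty or decided. It is definable. Consider $\Gamma\in V$; by symmetry, assume that the component in question is $\Gamma_1$.

*Case 1: $\pi(\emptyset;\Gamma_1)\subseteq\{e\}$ for a sign $e$.* By Lemma 6,
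$$\Delta\text{ attacks }\Gamma\quad\text{iff}\quad\pi(\Delta_1;\Gamma_1)=\emptyset\ \text{ or }\ e\notin\pi(\Delta_2;\Gamma_2).\tag{5}$$
So if $\Delta$ attacks $\Gamma$, then $(\Delta_1,\emptyset)$ or $(\emptyset,\Delta_2)$ does, and both lie in $V$.

*Case 2: $\Gamma_1=\emptyset$.* Let $\Delta$ attack $\Gamma$. If $\Delta_1$ is decided, then $\Delta\in V$. Otherwise $(\emptyset,\Delta_2)$ attacks $\Gamma$, by (4) and Lemma 6.

Likewise, if $\Delta$ derives $\phi$, then either $\Delta_1$ is decided or $(\emptyset,\Delta_2)$ derives $\phi$. So Lemma 7 applies.

For fixed $e$, the first alternative in (5) does not involve $\Gamma_2$, and the second does not involve $\Gamma_1$. The nodes of Case 1 for this $e$ that a given set defends therefore form a rectangle. Any set of nodes of Case 2 is also a rectangle. Counting both sides, every complete extension of $G|V$ is a union of at most eight rectangles. Apply Lemma 5. ∎

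**Proof of Theorem 1.** For $k=0$ the index is $1$, by Non-Interference. Lemmas 3, 4 and 8 give all remaining claims except the one about the other eight classical relations.

By Lemma 2, the credulous complete and preferred relations both say that some consistent node derives $\phi$.

A node in all preferred extensions is consistent with every consistent node, again by Lemma 2. A node with the latter property has only inconsistent attackers. These are attacked by the empty node, so it is grounded. The remaining six relations therefore all say that some node consistent with every consistent node derives $\phi$.

Two nodes are consistent with each other iff neither attacks the other. Both conditions are thus first-order in our coding, for every $k$, and Lemma 5 applies. ∎

### 5.4 Chains

We start from a reformulation of the exponential tiling problem. Fix finite sets $\Sigma$ (symbols), $C$ (colours) and $Q$ (states). A *layered automaton* consists of initial sets $I(c,d)\subseteq Q$ for $c,d\in C$, relations $\delta_1,\dots,\delta_m\subseteq Q\times\Sigma\times\Sigma\times Q$ with $m\ge1$, and a set $Q_f\subseteq Q$.

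For $x,y\in\Sigma^m$, the automaton *forbids* $(x,c,y,d)$ if there are states $q_0,\dots,q_m$ with $q_0\in I(c,d)$, $q_m\in Q_f$ and $(q_{i-1},x_i,y_i,q_i)\in\delta_i$ for all $i$. A *solution* is a pair of maps $f_1,f_2:\Sigma^m\to C$ such that no $(x,f_1(x),y,f_2(y))$ is forbidden.

**Lemma 9.** *For suitable fixed $\Sigma$, $C$ and $Q$, it is NEXP-hard to decide whether a layered automaton has a solution.*

*Proof.* Fix a NEXP-complete language. Write an input of length $n$, followed by an end marker, in cells $2^0,2^1,\dots,2^n$ of an otherwise blank tape. A fixed nondeterministic one-tape machine starting at cell $0$ can collect these symbols and test membership in fewer than $2^m$ steps, where $m>n$ is polynomial in $n$.

The standard encoding of runs by tilings [6, Section 6.1] gives a fixed tile set $C$ with horizontal and vertical compatibility relations. The input is accepted iff the $2^m\times2^m$ square has a compatible tiling whose bottom row spells the initial configuration and whose other borders use tiles from fixed subsets of $C$.

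Let $\Sigma=\{0,1\}^2$. A word in $\Sigma^m$ names a position, its $i$-th symbol giving the bits of weight $2^{i-1}$ of the column and the row. Forbid $(x,c,y,d)$ when:

- $x=y$ and $c\ne d$;
- $y$ is the right or upper neighbour of $x$, and $c,d$ are incompatible in that direction; or
- $x$ lies on a border and $c$ is not allowed there.

Equality, binary successor and lying on a border can be recognized with constantly many states, which may also store $c$ and $d$. In the bottom row, the prescribed tape symbol is blank unless the column is $0$ or has exactly one nonzero bit. If that bit is the $i$-th, the relation $\delta_i$ stores the prescribed symbol in the state.

So $Q$ is independent of the input, and the automaton is computable in polynomial time. Its solutions are the pairs $(f,f)$ with $f$ a tiling as required. ∎

**Proof of Theorem 3.** For membership, Lemma 2 lets us certify non-entailment by guessing a blocking family and checking it with truth tables in exponential time.

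For hardness, take a layered automaton. Throughout, $t\in\{1,2\}$, $c,d\in C$ and $\sigma,\tau\in\Sigma$. Certain atoms are called *letters*. The letters of layer $0$ are $h$, $h'$ and the $a^t_{0,c}$. For $1\le i\le m$, the letters of layer $i$ are the $a^t_{i,\sigma}$ and the $u^t_{i,\sigma}$.

Let $H_0$ consist of the Horn clauses
$$\begin{aligned}
&a^t_{0,c}\to e^t_0,\\
&a^1_{0,c}\wedge a^2_{0,d}\to s_{0,q}&&\text{for }q\in I(c,d),\\
&h\wedge a^t_{0,c}\to z_0,\qquad\neg(h'\wedge z_0).
\end{aligned}$$
For $1\le i\le m$, let $H_i$ consist of
$$\begin{aligned}
&g^t_i\wedge u^t_{i,\sigma}\to g^t_{i-1},\\
&e^t_{i-1}\wedge u^t_{i,\sigma}\wedge a^t_{i,\sigma}\to e^t_i,\\
&s_{i-1,q}\wedge a^1_{i,\sigma}\wedge a^2_{i,\tau}\to s_{i,q'}&&\text{for }(q,\sigma,\tau,q')\in\delta_i,\\
&z_{i-1}\to z_i,\qquad\neg(z_i\wedge u^t_{i,\sigma}).
\end{aligned}$$
Here $g^1_0$ and $g^2_0$ both denote the query atom $r$. Add to $H_m$ the unit clauses $g^t_m$, $\neg e^t_m$, and $\neg s_{m,q}$ for $q\in Q_f$.

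For a letter $\lambda$ of layer $i$, put $[\lambda]=\lambda\wedge\bigwedge H_i$, and let $M_i$ consist of these premises. Add the two *special* premises $r\wedge\neg h$ and $r\wedge\neg h'$ to $M_0$. Then $S=M_0\cup\dots\cup M_m$ is a $\kappa$-chain, where $\kappa$ depends only on $\Sigma$, $C$ and $Q$.

For $x\in\Sigma^m$, define the *question* $U^t(x)$ and the *answer* $A^t(x,c)$ by
$$U^t(x)=\{[u^t_{i,x_i}]\mid1\le i\le m\},\qquad A^t(x,c)=\{[a^t_{0,c}]\}\cup\{[a^t_{i,x_i}]\mid1\le i\le m\}.$$
Call the $[a^t_{0,c}]$ *colour premises* and the $[u^t_{i,\sigma}]$ *question premises*. A blocking family will have to answer every question. The letters $h$ and $h'$ prevent it from doing so by supplying parts of a different question.

No clause of any $H_i$ has a letter as its head. Forward chaining therefore shows that a consistent set derives $r$ iff it contains a special premise or includes a question. It also shows that a set without special premises is inconsistent iff at least one of the following holds:

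- **(a)** it includes some $U^t(x)\cup A^t(x,c)$;
- **(b)** it includes $A^1(x,c)\cup A^2(y,d)$ for a forbidden $(x,c,y,d)$;
- **(c)** forward chaining violates a negative clause containing some $z_i$.

Case (c) requires $[h]$, a colour premise, and either $[h']$ or a question premise. It does occur whenever the set contains $[h]$, $[h']$ and a colour premise. It also occurs whenever the set contains $[h]$, an entire answer and a question premise, because an answer carries the clauses of all layers.

We show that the automaton has a solution iff some family blocks $r$.

($\Rightarrow$) Given a solution, take the sets $\{[h]\}$, $\{[h']\}$ and all $A^t(x,f_t(x))$. A union of two of them contains no question premise, which excludes (a). It cannot contain all of $[h]$, $[h']$ and a colour premise, which excludes (c). Since $(f_1,f_2)$ is a solution, (b) is excluded too. Each special premise and each question is inconsistent with a member of the family. So the family blocks $r$.

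($\Leftarrow$) Let $K$ block $r$. No member of $K$ contains a special premise. Some member is inconsistent with $r\wedge\neg h$. That member is consistent and $r$ occurs in it only positively, so it derives $h$ and hence contains $[h]$. Likewise, some member contains $[h']$. Pairwise consistency and (c) now give:

1. no member contains both $[h]$ and a colour premise;
2. no member contains both an entire answer and a question premise.

Each question $U^t(x)$ is consistent and derives $r$. So $\Delta\cup U^t(x)$ is inconsistent for some $\Delta\in K$. Case (c) is excluded by item 1, and case (b) would make $\Delta$ itself inconsistent. Hence
$$\Delta\cup U^t(x)\supseteq U^{t'}(x')\cup A^{t'}(x',c)$$
for some $t'$, $x'$ and $c$.

This answer lies within $\Delta$, so by item 2 the set $\Delta$ contains no question premise. Therefore $t'=t$ and $x'=x$. Put $f_t(x)=c$. Every $A^t(x,f_t(x))$ is then included in a member of $K$, so by (b) and pairwise consistency $(f_1,f_2)$ is a solution.

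Lemmas 2 and 9 complete the proof. ∎

## 6 Conclusion

The Non-Interference theorem of Borg and Straßer has no finite-index extension to even one shared atom under its own hypotheses. For local settings whose core logic has finite index, pointedness restores such an extension. With attacks on conjunctions, we found the exact thresholds for RM3, RM and classical logic, and showed that classical weakly skeptical preferred entailment keeps its full coNEXP complexity on chains of constant-size parts.

We have not optimized the finite indices or the constant $\kappa$. In particular, we leave open whether Theorem 3 holds when neighbours share only two atoms. Priorities and minimality conditions on supports also remain to be studied.
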